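# The Finite-Sample Price of Tuning in Stratified Prediction-Powered Linear Regression

Claude

*Autonomous unpublished manuscript*

## 1 Preliminaries

A finite pool $U$ is divided into strata $U_1,\dots,U_K$ with weights $w_k>0$. Stratum $k$ has $M_k=n_k+N_k$ units, where $n_k,N_k\ge1$. Covariates $X_i\in\mathbb R^d$ and black-box predictions $f_i$ are known on the whole pool.

The responses $Y_i$ are arbitrary fixed numbers. They are observed on uniformly random subsets $S_k\subset U_k$ of size $n_k$, drawn independently across strata. The target is the least-squares fit to the fully labeled pool:

$$\bar\theta:=\hat\Sigma^{-1}\sum_k\frac{w_k}{M_k}\sum_{i\in U_k}X_iY_i,\qquad \hat\Sigma:=\sum_k\frac{w_k}{M_k}\sum_{i\in U_k}X_iX_i^\top .$$

We assume that $\hat\Sigma$ is invertible and write $\|x\|_{\hat\Sigma}^2=x^\top\hat\Sigma x$. Section 4 passes to the i.i.d. model of [1].

**Oracle PPI estimator.** Each function $g$ on the pool gives an unbiased prediction-powered (PPI) estimator [2], known in survey sampling as a difference estimator [6, 7]:

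$$\hat\theta_g:=\hat\Sigma^{-1}\sum_kw_k\Big(\frac1{M_k}\sum_{i\in U_k}X_ig_i+\frac1{n_k}\sum_{i\in S_k}X_i(Y_i-g_i)\Big).$$

For a known linear space $\mathcal H$ of functions, the oracle risk is

$$\mathcal R^\star(Y):=\min_{g\in\mathcal H}\mathbb E\|\hat\theta_g-\bar\theta\|_{\hat\Sigma}^2 .$$

The minimizer depends on all responses, including the unobserved ones. Two spaces are of particular interest:

$$\mathcal H_q:=\Big\{X^\top\beta+\sum_{l=1}^q\lambda_lf^{(l)}\Big\},\qquad \mathcal H_{\rm strat}:=\Big\{\sum_k\mathbf 1_{U_k}\,(X^\top\beta_k+\lambda_kf)\Big\}.$$

The first tunes $q$ predictors with coefficients shared by all strata. The second tunes each stratum separately, and it contains the linearization of the stratified PPI estimator of [1].

**The price of tuning.** After seeing the stratified sample, a procedure may request up to $m$ further labels from the pool. It may be adaptive, randomized, biased and nonlinear. The *price of tuning* is the least $m$ for which some procedure has mean squared error at most $\mathcal R^\star(Y)$ for every $Y\in\mathbb R^U$. Expectations are over the stratified sample and the procedure's own randomness.

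**Main results.** Let $K_1$ be the number of strata with $n_k=1$.

**Theorem 1 (upper bound).** *There is an absolute constant $C$ with the following property. For every pool, every allocation and every $\mathcal H$ of dimension $D\ge1$, a randomized procedure selects at most*

$$C\big(D+\sqrt{DK_1}\big)$$

*further units without looking at any response. It returns an estimator $\tilde\theta$, linear in the observed responses, such that*

$$\mathbb E\tilde\theta=\bar\theta,\qquad \mathbb E\|\tilde\theta-\bar\theta\|_{\hat\Sigma}^2\le\mathcal R^\star(Y)\qquad\text{for every }Y\in\mathbb R^U .$$

**Theorem 2 (lower bounds).** *Let $d\ge1$, $q\ge0$ and $D=d+q$.*

*(a) For every $K_1\ge0$, there are a pool and an allocation with $K_1$ one-label strata for which the price for $\mathcal H_q$ is at least $\max\{D,\frac15\sqrt{DK_1}\}$.*

*(b) For every $n_1,\dots,n_K$, some pool has price at least $Kd$ for $\mathcal H_{\rm strat}$. This holds even if the oracle is restricted to $g=X^\top\bar\theta+\lambda_k(f-X^\top\bar\theta)$ on $U_k$, with $\lambda\in\mathbb R^K$.*

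*(c) If $q\ge d$, there is a pool with $K=K_1=dq$ on which redesigning the sample does not remove the square-root term. A procedure that chooses all of its $K+m$ labels itself needs $m\ge\frac12\sqrt{DK_1}$ to match $\mathcal R^\star$ for $\mathcal H_q$.*

The worst-case price for $\mathcal H_q$ therefore has exact order $D+\sqrt{DK_1}$, and that for $\mathcal H_{\rm strat}$ has exact order $Kd$. With one predictor, shared tuning and at least two labels per stratum, $O(d)$ further labels match the oracle. This number does not depend on the sample sizes or on the number of strata, and it requires no bound on tails, leverage or conditioning.

The guarantee concerns mean squared error in one chosen quadratic loss. The constant produced by the proof is large, about $10^7$, and has not been optimized.

**Earlier work.** The bounds in [1] hold up to unspecified constants for fixed $\lambda_k$. They assume sub-Gaussian data and order $d$ labels in every stratum, and the optimal $\lambda_k$ depend on unknown moments. Estimated tuning is known to attain the oracle variance asymptotically [3, 4, 8]. In finite samples it can be worse than ignoring the predictions [5]. Sample splitting removes its bias [9, 10], but does not by itself remove the added variance.

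The closest finite-sample result is due to Dereziński, Warmuth and Hsu [11]. They add $d$ jointly drawn points to an i.i.d. sample to make least squares unbiased, and the idea of repairing a sample with a few designed points is theirs. Their $(1+\epsilon)$ loss bound requires a leverage-score sample of size $O(d\log d+d/\epsilon)$.

Active regression [12, 13] chooses the whole sample. So does balanced sampling [14], which would face $dD$ balancing equations here. Theorem 1 keeps a given stratified sample and matches that design's own oracle risk with constant one. We use [13] for a pilot fit, followed by a one-step correction, cross-fitting and a Rao–Blackwell argument.

## 2 Finite-Sample Oracle Bound for Stratified PPI

We prove a more general statement. It allows any vector-valued mean, and it allows penalized families, such as kernel recalibrations of $f$, whose dimension may exceed the number of labels.

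### 2.1 Assumptions

(A1) The sets $S_k$ are drawn as in Section 1. Labeling unit $i$ reveals a fixed vector $z_i\in\mathbb R^d$.

(A2) $\mathcal V$ is a known linear space of arrays $v=(v_i)_{i\in U}$ with $v_i\in\mathbb R^d$.

(A3) $P$ is a known positive semidefinite quadratic form on $\mathcal V$, possibly zero.

Write $\bar z_R$ for the average of $z$ over a set $R$, and define

$$\mu(z):=\sum_kw_k\bar z_{U_k},\quad \hat\mu(z):=\sum_kw_k\bar z_{S_k},\quad T(z):=\hat\mu(z)-\mu(z),\quad Q(z):=\mathbb E\|T(z)\|_2^2 .$$

For fixed $v\in\mathcal V$, the estimator $\hat\mu(z-v)+\mu(v)$ has risk $Q(z-v)$.

Directions on which $Q+P$ vanishes affect neither this risk nor the penalty, so we replace $\mathcal V$ by a complement of them. Then $Q+P$ defines an inner product $\langle\cdot,\cdot\rangle_{\mathcal V}$. Choose an orthonormal basis $(\phi_j)$ that diagonalizes $Q$, and hence $P$. The effective dimension is

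$$D:=\sum_jQ(\phi_j)\le\dim\mathcal V .$$

**Theorem 3.** *Under (A1)–(A3), a randomized procedure selects at most $C(1+D+\sqrt{DK_1})$ further units without looking at $z$. It returns an estimator $\tilde\mu$, linear in the revealed vectors, such that for every $z$,*

$$\mathbb E\tilde\mu=\mu(z),\qquad \mathbb E\|\tilde\mu-\mu(z)\|_2^2\le\min_{v\in\mathcal V}\{Q(z-v)+P(v)\}. \tag{1}$$

Theorem 1 is the case

$$P=0,\qquad z_i=\hat\Sigma^{-1/2}X_iY_i,\qquad \mathcal V=\{(\hat\Sigma^{-1/2}X_ig_i)_i:g\in\mathcal H\},\qquad\tilde\theta=\hat\Sigma^{-1/2}\tilde\mu. \tag{2}$$

### 2.2 Main Proof

If $D=0$, then $\hat\mu(z)$ already satisfies (1). Assume $D>0$, and set $L:=2\cdot10^6$.

**Step 1: Pair representation and leverage.** A *pair* is a set $p=\{i,j\}$, with $i<j$, inside one stratum. Put $\nabla_pz:=(z_i-z_j)/\sqrt2$, and let $\operatorname{ave}_{p\subset R}$ denote the average over pairs in $R$.

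If $B$ is a uniform $b$-subset of $R$, the variance formula for sampling without replacement [15] reads

$$\mathbb E\Big\langle\sum_{i\in B}(z_i-\bar z_R),\sum_{i\in B}(z'_i-\bar z'_R)\Big\rangle=\frac{b(|R|-b)}{|R|}\operatorname*{ave}_{p\subset R}\langle\nabla_pz,\nabla_pz'\rangle. \tag{3}$$

The average on the right is the trace of the sample covariance on $R$, with divisor $|R|-1$. Consequently

$$Q(z)=\sum_p\nu_p\|\nabla_pz\|_2^2,\qquad \nu_p:=\frac{c_k}{\binom{M_k}2}\ \text{ for }p\subset U_k,\qquad c_k:=\frac{w_k^2N_k}{n_kM_k}.$$

Define the leverage and the score of a pair by

$$\ell_p:=\sum_j\|\nabla_p\phi_j\|_2^2,\qquad \gamma_p(z):=\sum_j\langle\nabla_p\phi_j,\nabla_pz\rangle\phi_j .$$

By Cauchy–Schwarz,

$$\|\gamma_p(z)\|_{\mathcal V}^2\le\ell_p\|\nabla_pz\|_2^2. \tag{4}$$

Let $\Gamma(z):=\sum_p\nu_p\gamma_p(z)$. Since $\langle\Gamma(z),v\rangle_{\mathcal V}=Q(z,v)$ for all $v\in\mathcal V$, the minimizer in (1) is $v^\star=\Gamma(z)$. Write $e:=z-v^\star$.

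For $p\subset U_k$, put $h_p:=c_k\ell_p/n_k$, so that $\sum_kn_k\operatorname{ave}_{p\subset U_k}h_p=D$. Define

$$a_p:=\begin{cases}\min\{1,Lh_p\},&n_k\ge2,\\ \min\{1,\sqrt{Lh_p}\},&n_k=1,\end{cases}\qquad m_0:=LD+\sqrt{LDK_1}.$$

Call $p$ *light* if $Lh_p\le1$, and *heavy* otherwise. Light pairs satisfy $h_p\le a_p/L$, and heavy pairs satisfy $a_p=1$. Let $\mathcal P$ be the set of pairs with $\ell_p>0$ that are heavy or lie in a one-label stratum.

By Jensen's inequality and Cauchy–Schwarz, $\sum_{k:n_k=1}\operatorname{ave}_{p\subset U_k}\sqrt{h_p}\le\sqrt{DK_1}$. Hence

$$\sum_kn_k\operatorname*{ave}_{p\subset U_k}a_p\le m_0,\qquad \Lambda:=\sum_{p\in\mathcal P}\frac{\nu_p\ell_p}{a_p}\le D+\sqrt{\frac{DK_1}L}=\frac{m_0}L. \tag{5}$$

Finally, set

$$Q_a(z):=\sum_p\nu_pa_p\|\nabla_pz\|_2^2,\qquad H:=Q_a(e)+P(v^\star).$$

We will show that estimating $v^\star$ adds at most $H/4$ to the risk, while the further labels remove at least $Q_a(e)/4$.

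**Step 2: Pilot fit in the weighted norm.** We use the following consequence of Dolbeault and Chkifa [13, Theorem 1.1, bound (2) with $\kappa=0$]. For any $s$-dimensional subspace of $L^2$ of a probability measure, one can draw at most $4s$ points and weights, depending only on the measure and the subspace, such that the weighted least-squares fit $\tilde F$ of any $F$ satisfies

$$\mathbb E\|F-\tilde F\|_{L^2}^2\le5\operatorname{dist}(F,\text{subspace})^2 .$$

When $s=1$, interpolation at one point drawn with density proportional to the squared basis function already gives the factor $2$.

Let $\mathcal V_1:=\operatorname{span}\{\phi_j:Q(\phi_j)\ge1/2\}$, which has dimension at most $2D$. Let $v'$ be the component of $v^\star$ orthogonal to $\mathcal V_1$. Then $Q_a(v')\le Q(v')\le P(v')\le P(v^\star)$, so

$$\min_{v\in\mathcal V_1}Q_a(z-v)\le Q_a(e+v')\le2H .$$

Up to normalization, $Q_a(z)$ is the squared $L^2$ norm of the scalar function $(p,t)\mapsto(\nabla_pz)_t$ under the weights $\nu_pa_p$. One evaluation of this function takes at most two labels. With at most $16D$ labels, selected independently of the sets $S_k$, we therefore obtain $v_0\in\mathcal V_1$, linear in $z$, with

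$$\mathbb E\,Q_a(z-v_0)\le10H. \tag{6}$$

If $\mathcal V_1=\{0\}$, take $v_0=0$.

**Step 3: Cross-fitted tuning.** We first record a variance bound. Let $(x_p)$ be vectors indexed by the pairs of a set of size $M$, and let $R$ be a uniform subset of fixed size at least $2$. Then $\operatorname{ave}_{p\subset R}x_p$ is unbiased for $\operatorname{ave}_px_p$, and

$$\mathbb E\Big\|\operatorname*{ave}_{p\subset R}x_p-\operatorname*{ave}_px_p\Big\|^2\le\frac6{|R|}\operatorname*{ave}_p\|x_p\|^2. \tag{7}$$

To prove (7), we may assume $\sum_px_p=0$. By Jensen's inequality, it suffices to bound the average over $t=\lfloor|R|/2\rfloor\ge|R|/3$ random disjoint pairs in $R$. The case $t=1$ is immediate. Otherwise $M\ge4$, and

$$\sum_{p\cap p'=\emptyset}\langle x_p,x_{p'}\rangle=\sum_p\|x_p\|^2-\sum_i\Big\|\sum_{p\ni i}x_p\Big\|^2\le\sum_p\|x_p\|^2 .$$

Two random disjoint pairs thus have expected inner product at most $\operatorname{ave}\|x_p\|^2/\binom{M-2}2$. Since $t-1\le\binom{M-2}2$, the variance is at most $(2/t)\operatorname{ave}\|x_p\|^2$. This proves (7).

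Now split each $S_k$ into folds $A_k$ and $B_k$, independently across strata:

- If $n_k\le3$, a fair coin assigns all of $S_k$ to one fold.
- If $n_k\ge4$, split $S_k$ uniformly into parts of sizes $\lfloor n_k/2\rfloor$ and $\lceil n_k/2\rceil$. A fair coin decides which part is $A_k$.

Independently of everything else, draw $m_1:=\lceil m_0\rceil$ i.i.d. auxiliary pairs $p_t\in\mathcal P$ with probabilities $\pi_p:=\nu_p\ell_p/(a_p\Lambda)$, and label them. These draws are omitted if $\mathcal P$ is empty. Define

$$\begin{aligned}v_A:=\Gamma(v_0)&+\frac1{m_1}\sum_{t=1}^{m_1}\frac{\nu_{p_t}}{\pi_{p_t}}\gamma_{p_t}(z-v_0)\\&+\sum_{k:\,|A_k|\ge2}\frac{c_k}{\mathbb P(A_k\ne\emptyset)}\operatorname*{ave}_{p\subset A_k}\mathbf 1\{p\text{ light}\}\,\gamma_p(z-v_0).\end{aligned}$$

Define $v_B$ in the same way from the sets $B_k$, with the same pilot and auxiliary pairs. Every pair with $\ell_p>0$ is covered by exactly one of the two sums. Hence $\mathbb E[v_A\mid v_0]=\Gamma(v_0)+\Gamma(z-v_0)=v^\star$.

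Condition on $v_0$. By (4) and (5), the auxiliary term has variance at most

$$\frac1L\sum_{p\in\mathcal P}\nu_pa_p\|\nabla_p(z-v_0)\|_2^2 .$$

Put $x_p:=\mathbf 1\{p\text{ light}\}\gamma_p(z-v_0)$. For $n_k\in\{2,3\}$, the term of stratum $k$ has second moment at most $2c_k^2\operatorname{ave}\|x_p\|_{\mathcal V}^2$. For $n_k\ge4$, apply (7) with $|A_k|\ge n_k/3$. In both cases the variance is at most

$$\frac{18c_k^2}{n_k}\operatorname*{ave}_{p\subset U_k}\|x_p\|_{\mathcal V}^2\le\frac{18}L\sum_{p\subset U_k\text{ light}}\nu_pa_p\|\nabla_p(z-v_0)\|_2^2 .$$

These terms are conditionally independent. Write $u_A:=v_A-v^\star$ and $u_B:=v_B-v^\star$. Summing the variances and using (6) gives

$$\mathbb Eu_A=\mathbb Eu_B=0,\qquad \sigma^2:=\mathbb E\|u_A\|_{\mathcal V}^2=\mathbb E\|u_B\|_{\mathcal V}^2\le\frac{180H}L\le\frac H{10^4}. \tag{8}$$

**Step 4: Partner labels and the estimator.** Let $O_k:=U_k\setminus S_k$. Units labeled in Steps 2 and 3 are not removed from $O_k$. Define

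$$T_B(z):=\sum_k\frac{w_k}{n_kM_k}\sum_{i\in B_k}\sum_{j\in O_k}(z_i-z_j),$$

and define $T_A$ in the same way. Then $T=T_A+T_B$.

In each stratum, draw a uniform matching of $t_k:=\min(n_k,N_k)$ pairs between $S_k$ and $O_k$. Let $\mathcal M$ be the set of all these unordered pairs, and put $m_2:=\lceil1+3m_0\rceil$. Using only $\mathcal M$ and fresh randomness, *accept* each $p\in\mathcal M$ with probability

$$a_p\min\Big\{1,\ \frac{m_2}{\sum_{p'\in\mathcal M}a_{p'}}\Big\}.$$

These probabilities sum to at most $m_2$, so systematic sampling realizes them with at most $m_2$ acceptances. Label the member of each accepted pair that lies in $O_k$, and set

$$W_B(z):=\sum_k\frac{w_k}{2n_k}\sum_{\substack{\{i,j\}\text{ accepted}\\ i\in B_k,\ j\in O_k}}(z_i-z_j).$$

Define $W_A$ in the same way, and let $W:=W_A+W_B$. Subtracting $W(z)$ from $\hat\mu(z)$ replaces the original observation in each accepted pair by the pair's average.

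Write $\tilde T:=T-W$, $\tilde T_A:=T_A-W_A$ and $\tilde T_B:=T_B-W_B$. The estimator is

$$\tilde\mu:=\hat\mu(z)-W(z)-\tilde T_B(v_A)-\tilde T_A(v_B). \tag{9}$$

It is computable because elements of $\mathcal V$ are known on the whole pool. It is linear in $z$, and no selection rule uses $z$. The number of further labels is at most

$$16D+2m_1+m_2\le4+16D+5m_0 .$$

Substituting $z=v^\star+e$ into (9) gives

$$\tilde\mu-\mu(z)=\tilde T(e)-\tilde T_B(u_A)-\tilde T_A(u_B). \tag{10}$$

**Step 5: The variance gain.** Let $\mathcal G$ record the pilot, the auxiliary pairs, $\mathcal M$, the accepted pairs, the fold attached to each matched pair, and the role ($A$, $B$ or $O$) of every unmatched unit. It does not record which member of a matched pair lies in $S_k$.

Exchanging the roles of the two members of a matched pair preserves the probability of a configuration. For $p=\{i,j\}\in\mathcal M$ in stratum $k$, with $i<j$, let $s_p=1$ if $i\in S_k$ and $s_p=-1$ otherwise. Given $\mathcal G$, the $s_p$ are therefore independent fair signs. With $\delta_p(z):=\frac{w_k}{2n_k}(z_i-z_j)$,

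$$T(z)=\mathbb E[T(z)\mid\mathcal G]+\sum_{p\in\mathcal M}s_p\delta_p(z),\qquad W(z)=\sum_{p\text{ accepted}}s_p\delta_p(z).$$

In particular, $\tilde T(e)$ does not involve the accepted signs. It follows that

$$\mathbb E\tilde T(e)=0,\qquad \mathbb E\|\tilde T(e)\|_2^2=Q(e)-G,\qquad G:=\mathbb E\|W(e)\|_2^2=\mathbb E\!\!\sum_{p\text{ accepted}}\!\!\|\delta_p(e)\|_2^2. \tag{11}$$

A pair in $U_k$ is matched with probability $t_k/\binom{M_k}2$, and $n_kN_k/M_k\le t_k\le2n_kN_k/M_k$. Therefore

$$\tfrac12Q_a(e)\le\mathbb E\sum_{p\in\mathcal M}a_p\|\delta_p(e)\|_2^2\le Q_a(e).$$

Condition on $p\in\mathcal M$. Other strata are unaffected. Another pair in the same stratum can be matched only if $2\le t_k\le M_k/2$, and then its conditional probability is at most

$$\frac{t_k-1}{\binom{M_k-2}2}\le\frac{3t_k}{\binom{M_k}2}.$$

By (5), $\mathbb E[\sum_{p'\in\mathcal M}a_{p'}\mid p\in\mathcal M]\le1+3m_0\le m_2$. Since $\min\{1,m_2/x\}\ge1-x/(4m_2)$, the pair $p$ is accepted with conditional probability at least $3a_p/4$. Hence

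$$\tfrac14Q_a(e)\le G\le Q_a(e). \tag{12}$$

**Step 6: Bias cancellation and the tuning error.** Let $\mathcal F$ record the sets $A_k$, the pilot and the auxiliary pairs. It determines $u_A$. Given $\mathcal F$, the sets $B_k$ are independent uniform subsets of $R_k:=U_k\setminus A_k$, of sizes $b_k:=n_k-|A_k|$. Moreover,

$$T_B(v)=\sum_k\frac{w_k}{n_k}\frac{|R_k|}{M_k}\sum_{i\in B_k}(v_i-\bar v_{R_k}). \tag{13}$$

Strata with $b_k=0$ contribute zero to every sum in this step. When $b_k\ge1$, the construction of the folds gives $|R_k|\ge M_k/2$.

By (13) and (3), $\mathbb E[T_B(v)\mid\mathcal F]=0$ and

$$\mathbb E\big[\|T_B(v)\|_2^2\mid\mathcal F\big]=\sum_kc_k\frac{b_k|R_k|}{n_kM_k}\operatorname*{ave}_{p\subset R_k}\|\nabla_pv\|_2^2\le Q(v)\le\|v\|_{\mathcal V}^2 .$$

For the first inequality, note that the sample variance on $R_k$ is at most $(M_k-1)/(|R_k|-1)$ times that on $U_k$. The resulting factor is at most one because $x\mapsto x(x+N_k)/(x+N_k-1)$ is increasing for $x\ge1$.

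Next condition on $\mathcal G$ and on the signs of the pairs attached to fold $A$. This fixes $u_A$. By (13), each remaining sign enters $T_B(u_A)$ with coefficient $\kappa_k\delta_p(u_A)$, where $\kappa_k:=|R_k|/M_k\in[\frac12,1]$. Subtracting $W_B$ replaces $\kappa_k$ by $\kappa_k-1$ on accepted pairs. This leaves the conditional mean unchanged and does not increase the conditional variance. Thus

$$\mathbb E\tilde T_B(u_A)=0,\qquad \mathbb E\|\tilde T_B(u_A)\|_2^2\le\mathbb E\|T_B(u_A)\|_2^2\le\sigma^2. \tag{14}$$

The same holds with the folds exchanged. Together with (10) and (11), this proves that $\tilde\mu$ is unbiased.

**Step 7: The cross term.** Neither $\tilde T(e)$ nor $u_A$ involves the accepted signs of fold $B$, so $\mathbb E\langle\tilde T(e),W_B(u_A)\rangle=0$. By (3) and (13),

$$\mathbb E[\langle T(e),T_B(v)\rangle\mid\mathcal F]=\langle\psi,v\rangle_{\mathcal V},\qquad \psi:=\sum_{k:\,b_k\ge1}c_k\frac{b_k}{n_k}\operatorname*{ave}_{p\subset R_k}\gamma_p(e).$$

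Since $\mathbb Eu_A=0$, we obtain

$$\mathbb E\langle\tilde T(e),\tilde T_B(u_A)\rangle=\mathbb E\langle\psi-\mathbb E\psi,u_A\rangle_{\mathcal V}-\mathbb E\langle W(e),T_B(u_A)\rangle. \tag{15}$$

Split $\psi=\psi_{\rm heavy}+\psi_{\rm light}$ according to the type of each pair.

*Heavy pairs.* The coefficient of $\nu_p\gamma_p(e)$ in $\psi$ is either zero or

$$\frac{b_kM_k}{n_k|R_k|}\cdot\frac{M_k-1}{|R_k|-1}.$$

For $n_k\le3$ this equals $1$. For $n_k\ge4$ the first factor is at most $1$ and the second is at most $3$. Heavy pairs have $a_p=1$, so Cauchy–Schwarz gives

$$|\langle\psi_{\rm heavy},v\rangle_{\mathcal V}|\le3\sqrt{Q_a(e)\,Q(v)}\qquad\text{for all }v\in\mathcal V .$$

Thus $\|\psi_{\rm heavy}\|_{\mathcal V}\le3\sqrt H$ for every realization.

*Light pairs.* Put $x_p:=\mathbf 1\{p\text{ light}\}\gamma_p(e)$. For $n_k\le3$, the term of stratum $k$ has second moment at most $c_k^2\operatorname{ave}\|x_p\|_{\mathcal V}^2$. For $n_k\ge4$, apply (7) conditionally on $b_k$, with $|R_k|\ge n_k/2$, and use $\operatorname{Var}(b_k/n_k)\le1/(4n_k^2)$. In both cases the variance is at most $(13c_k^2/n_k)\operatorname{ave}\|x_p\|_{\mathcal V}^2$. By (4) and independence across strata, $\psi_{\rm light}$ has variance at most $13Q_a(e)/L\le H$.

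It follows that $(\mathbb E\|\psi-\mathbb E\psi\|_{\mathcal V}^2)^{1/2}\le4\sqrt H$. Inserting this, (12) and (14) into (15) yields

$$\big|\mathbb E\langle\tilde T(e),\tilde T_B(u_A)\rangle\big|\le5\sigma\sqrt H. \tag{16}$$

The same bound holds with the folds exchanged.

**Step 8: Final bound.** Expand the square in (10), and apply (11), (12), (14), (16) and (8):

$$\begin{aligned}\mathbb E\|\tilde\mu-\mu(z)\|_2^2&\le Q(e)-\tfrac14Q_a(e)+20\sigma\sqrt H+4\sigma^2\\&\le Q(e)-\tfrac14Q_a(e)+\tfrac14H\\&\le Q(e)+P(v^\star).\end{aligned}$$

This proves Theorem 3, and hence Theorem 1. $\square$

## 3 Finite-Sample Lower Bounds

### 3.1 Main Proof

We prove Theorem 2. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis of $\mathbb R^d$.

**Step 1: Units that must be labeled.** Let $J$ be a set of units with $X_i\ne0$ that the stratified sample avoids with positive probability. Suppose the oracle risk vanishes for $Y=0$ and for each indicator $Y=\mathbf 1_{\{i\}}$ with $i\in J$. We claim that the price is at least $|J|$.

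A procedure that matches the oracle must be almost surely exact on these finitely many inputs. Fix a sample avoiding $J$, and a value of the internal randomness, for which it is exact on all of them. If it does not query some $i\in J$ when $Y=0$, it returns the same answer for $Y=\mathbf 1_{\{i\}}$. The two targets differ, which is a contradiction.

For the linear term in (a), take $d$ units with covariates $\mathbf e_1,\dots,\mathbf e_d$ and $q$ more units with covariate $\mathbf e_1$. Let $f^{(l)}$ be the indicator of the $l$-th of the latter. Add enough units with zero covariates and predictions that the sample can avoid these $D$ units. Each of their indicators lies in $\mathcal H_q$, so the price is at least $D$, for any $n_1,\dots,n_K$.

For (b), take $f=0$. Let stratum $k$ contain one unit with $X=\mathbf e_j$ for each $j$, and $n_k$ units with $X=0$. If $Y$ is the indicator of the unit $(k,j)$, then $\bar\theta=t\mathbf e_j$ for some $t>0$. The choice $\lambda_k=1-1/t$, with $\lambda_{k'}=1$ for $k'\ne k$, gives $g=Y$. The price is therefore at least $Kd$.

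**Step 2: A Gaussian calculation for one-label strata.** The remaining pools have equally weighted strata, each with two units marked $+$ and $-$ and with $n_k=1$. The strata are arranged in groups of size $t$. In the notation of (2), both pools have the following properties:

- There are unit vectors $u_k$ with $w_kz_{k,\pm}=(\alpha_k\pm\delta_k)u_k$, and $(\alpha_k,\delta_k)$ ranges over $\mathbb R^2$ as $Y$ varies.
- Subtracting an element of $\mathcal H_q$ from $Y$ shifts the $\delta_k$ by a constant on each group, and these constants can be chosen freely.

Then $\mu(z)=\sum_k\alpha_ku_k$ and $Q(z)=\sum_k\delta_k^2$. The oracle risk is the within-group sum of squares of the $\delta_k$.

Put a prior on $Y$ as follows. For $k$ in group $I$, let $\alpha_k\sim N(0,\tau)$ and $\delta_k=\xi_I+\eta_k$, where $\xi_I,\eta_k\sim N(0,1)$ and all variables are independent. The prior mean of the oracle risk is $t-1$ per group.

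Given the sample and the internal randomness, each query is determined by earlier answers. The posterior is therefore the Gaussian conditional law given the labeled coordinates, and its covariance depends only on which units were labeled. So the average risk is at least the expectation of the smallest posterior variance of $\mu(z)$ over the available label sets. There are finitely many such sets, so we may let $\tau\to\infty$ in this bound.

A stratum with no label makes the limiting variance infinite. A single label of sign $s_k$ reveals $\alpha_k+s_k\delta_k$, which in the limit carries no information about $\delta_k$. Two labels reveal both $\alpha_k$ and $\delta_k$.

Suppose every stratum has a label, and $m_I$ strata of group $I$ have two. Let $I'$ be the remaining strata of that group. The posterior variance of $\xi_I$ is $1/(1+m_I)$, so the limiting posterior variance of $\mu(z)$ is

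$$\sum_I\Big[t-m_I+\frac1{1+m_I}\Big\|\sum_{k\in I'}s_ku_k\Big\|_2^2\Big],\qquad\text{where }\sum_Im_I\le m. \tag{17}$$

**Step 3: The square-root term in (a).** If $K_1<D$, Step 1 suffices. Otherwise take $D$ groups of size $t=\lfloor K_1/D\rfloor\ge K_1/(2D)$:

- In group $j\le d$, put $X=2\mathbf e_j$ on the $+$ units and $X=\mathbf e_j$ on the $-$ units.
- In group $d+l$, put $X=\mathbf e_1$ on all units and $f^{(l)}=\pm1$ according to the mark. Set $f^{(l)}=0$ elsewhere.

Leftover strata have zero covariates, predictions and responses, and play no role. The matrix $\hat\Sigma$ is diagonal, both properties in Step 2 hold, and $u_k$ is constant within each group.

The signs $s_k$ come from the stratified sample, so they are independent and fair. Let $Z_I:=|\sum_{k\in I}s_k|$. We have $|\sum_{k\in I'}s_k|\ge Z_I-m_I$ and $x^2/(1+m_I)\ge2|x|-1-m_I$. The bracket in (17) is therefore at least

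$$t-1+2Z_I-4m_I .$$

From $\mathbb EZ_I^2=t$, $\mathbb EZ_I^4\le3t^2$ and Hölder's inequality, we get $\mathbb EZ_I\ge\sqrt{t/3}$. Matching the oracle thus requires

$$m\ge\frac D2\sqrt{\frac t3}\ge\frac15\sqrt{DK_1}.$$

Taking whichever of this pool and the pool of Step 1 gives the larger bound proves (a).

**Step 4: Arbitrary redesign.** Take $q$ groups of size $t=d$. In the $j$-th stratum of group $l$, put $X=\mathbf e_j$ on both units and $f^{(l)}=\pm1$. Set $f^{(l)}=0$ outside group $l$.

The vectors $u_k$ within a group are now orthonormal. Whatever signs the procedure chooses, the bracket in (17) equals

$$d-1-m_I+\frac{d+1}{1+m_I}.$$

This is convex and decreasing in $m_I$. With $x:=m/q$, matching the oracle therefore requires $x(1+x)\ge d+1$. Hence $x\ge1$ and $2x^2\ge d$. For $q\ge d$ we have $DK_1\le2q^2d$, so

$$m\ge q\sqrt{d/2}\ge\tfrac12\sqrt{DK_1}.$$

This proves (c). $\square$

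### 3.2 Why a second label per stratum lowers the price

Optimal tuning is determined by contrasts within strata. If a contrast of small leverage $h$ is observed at rate $\rho$, its contribution to the tuning error is of relative order $h/\rho$. Further labels taken at rate $a$ give a relative gain of order $a$.

With two labels per stratum, the original sample supplies contrasts at a constant rate, so $a\asymp h$ is enough. With one label it supplies none, and the further labels must also provide the contrasts. Balancing $h/a$ against $a$ gives $a\asymp\sqrt h$. This is the choice made in Step 1 of Section 2.2, and Theorem 2 shows that its total cost has the best possible order in the worst case.

## 4 Population and Asymptotic Results

We now turn to the sampling model of [1]. In stratum $k$, the $M_k$ triples $(X,f,Y)$ are i.i.d., and $Y$ is observed for the first $n_k$. Strata are independent, $\sum_kw_k=1$, and further labels can be requested for unlabeled units.

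Let $\Sigma:=\sum_kw_k\mathbb E_k[XX^\top]\succ0$, and let $\theta^\star$ be the population least-squares coefficient. Define

$$\varepsilon:=Y-X^\top\theta^\star,\qquad r:=f-X^\top\theta^\star,\qquad V_k(\xi):=\operatorname{Tr}\operatorname{Cov}_k(\Sigma^{-1/2}X\xi).$$

The linear model need not be correctly specified.

**Corollary 4.** *Suppose $X$, $Y$, $X\varepsilon$ and $Xr$ have finite second moments in each stratum. For $\eta\in[0,1)$, let $\mathcal E_\eta:=\{\hat\Sigma\succeq(1-\eta)\Sigma\}$. For all $n_k,N_k\ge1$, the estimator of Theorem 1 for $\mathcal H_{\rm strat}$ uses $O(Kd)$ further labels and satisfies*

$$\mathbb E\big[\|\tilde\theta-\theta^\star\|_\Sigma^2\,\mathbf 1_{\mathcal E_\eta}\big]\le\frac1{(1-\eta)^2}\min_{\lambda\in\mathbb R^K}\sum_kw_k^2\Big[\frac{V_k(\varepsilon-\lambda_kr)}{n_k}+\frac{\lambda_k^2V_k(r)}{N_k}\Big]. \tag{18}$$

*Proof.* Reindex each stratum uniformly at random and condition on the pool, including its unobserved responses. The labeled sets then have the law assumed in Section 1.

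Fix $\lambda$, put $\lambda_k':=\lambda_kM_k/N_k$, and take $g=X^\top\theta^\star+\lambda'_kr$ on $U_k$. This function lies in $\mathcal H_{\rm strat}$. By conditional unbiasedness and Theorem 1,

$$\mathbb E\big[\|\tilde\theta-\theta^\star\|_{\hat\Sigma}^2\mid\text{pool}\big]\le\Big\|\sum_k\frac{w_k}{M_k}\sum_{i\in U_k}X_i\varepsilon_i\Big\|_{\hat\Sigma^{-1}}^2+\sum_kc_k\operatorname*{ave}_{p\subset U_k}\big\|\nabla_p\big(X(\varepsilon-\lambda_k'r)\big)\big\|_{\hat\Sigma^{-1}}^2 .$$

On $\mathcal E_\eta$, replacing $\hat\Sigma$ by $\Sigma$ costs a factor $(1-\eta)^{-1}$ on each side. After this replacement, drop the indicator on the right and take expectations. Since $\sum_kw_k\mathbb E_k[X\varepsilon]=0$, the right side becomes

$$\sum_kw_k^2\Big[\frac{V_k(\varepsilon)}{M_k}+\frac{N_k}{n_kM_k}V_k(\varepsilon-\lambda_k'r)\Big].$$

Expanding the quadratic form $V_k$ shows that this equals the sum in (18). $\square$

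**Comparison with the asymptotic covariance.** The sum in (18) is the trace, in the $\Sigma$-norm, of the first-order covariance of stratified PPI. For $K=1$ it equals $n^{-1}\operatorname{Tr}(\Sigma\,\Sigma^\lambda)$, with $\Sigma^\lambda$ as in [1, Section 4].

The event $\mathcal E_\eta$ involves only the pooled covariates. If $\|\Sigma^{-1/2}X\|_{\psi_2}\le K_X$ in every stratum, the standard net argument with Bernstein's inequality [16, Theorems 2.8.2 and 4.6.1] gives $\mathbb P(\mathcal E_\eta)\ge1-\delta$ once

$$\min_k\frac{M_k}{w_k}\ge CK_X^4\,\frac{d+\log(2/\delta)}{\eta^2}.$$

Unlabeled data alone can meet this condition.

For a mean ($X\equiv1$), the event always holds with $\eta=0$. In that case $O(K)$ further labels give an unbiased estimator whose variance is at most that of oracle-tuned stratified PPI [4], at every sample size.

**Asymptotic equivalence with the oracle.** Let $g^\star$ attain $\mathcal R^\star(Y)$. By (10), (12), (14) and (8), with $P=0$,

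$$\mathbb E\|\tilde\theta-\hat\theta_{g^\star}\|_{\hat\Sigma}^2\le(\sqrt G+2\sigma)^2\le2Q_a(e)\le2\Big(\max_pa_p\Big)\mathcal R^\star(Y).$$

Along any sequence of pools with $\max_ph_p\to0$, the mean squared distance between $\tilde\theta$ and the oracle estimator is therefore $o(\mathcal R^\star(Y))$, uniformly in $Y$. The parameters $d$, $D$ and $K$ may all grow along the sequence.
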